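# Rewrite Once, into Rules: SHACL Validation over Strong Cores with Existential Restrictions, Nominals and Role Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an RDF graph comes with an OWL ontology, SHACL constraints are meant to be checked on a core universal model of the two. Rewriting the constraints avoids building this model. Known rewritings support either existential restrictions on the right-hand side of axioms, or nominals and role chains. OWL EL combines all three, and its case has remained open.

We study this combination for regular role chains, leaving out self restrictions, reflexive roles, keys, datatypes and axioms that force equalities. Call a core *strong* if no proper part of it is a model. From an ontology and a stratified shapes graph we compute a stratified Datalog program that decides, on every data graph, whether a strong core exists and whether it validates the shapes. The core may be infinite, and the shapes may count and compare along arbitrary regular paths. We also prove two limits. Stratified SHACL cannot replace Datalog as the target, even for a two-axiom ontology with finite cores. And validation over all cores, strong or not, is $\Pi^1_1$-hard for OWL EL ontologies with nested existential restrictions, even for a fixed non-recursive shape and a one-atom data graph.

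## 1 Introduction

SHACL [15] describes what an RDF graph should look like, while an OWL ontology describes what else is true of it. Using them together requires care when the ontology asserts that something exists without naming it.

As an example, take the axioms

$$\mathit{Unit}\sqsubseteq\exists \mathit{partOf}.\mathit{Organisation},\qquad \mathit{partOf}\circ\mathit{partOf}\sqsubseteq\mathit{partOf},$$

and a shape stating that every unit is part of at most one organisation. Let the data contain two units, a lab and an institute, with the lab part of the institute. A reasoner that invents an organisation for each unit causes a spurious violation at the lab. The *core* of its output contains a single organisation, shared by both units, and is valid. Which invented nodes survive thus depends on arbitrarily long paths in the data.

Savković et al. [22] rewrite positive SHACL constraints under OWL QL. Ahmetaj et al. [2] handle stratified constraints, and Oudshoorn, Ortiz and Šimkus [18,19] develop the core semantics and its rewritings for $\mathcal{ELHI}$ and Horn-$\mathcal{ALCHIQ}$. These logics have neither nominals nor role chains, and redundant nodes can be recognised locally. Oudshoorn, Gorczyca and Arndt [17] cover nominals and a restricted form of role chains in their fragment OWL EL$^-$, at the price of forbidding existential restrictions on the right. They discuss the obstacles to lifting this restriction and leave the problem open.

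Outside SHACL, finite cores give a semantics to queries with negation [7,9]. They can be computed in polynomial time for fixed weakly acyclic rules [11], and their existence is decidable for guarded rules [13]. Our ontologies are in general neither weakly acyclic nor guarded. For infinite structures the usual definitions of a core are no longer equivalent [4], and existential rules need not have a universal model that is a core [6]. Conjunctive queries over OWL EL are decidable [16,24], but they have the same answers in all universal models, so that no core has to be found.

In this paper we address the problem of [17] for the language OWL EL$^\exists$ of Section 3. It has existential restrictions, nominals, regular role chains and cyclic axioms. We make three contributions.

1. We give a data-independent rewriting of stratified shapes graphs into stratified Datalog (Theorem 1). It validates over the strong core and detects when there is none. Both tasks are therefore decidable, and polynomial in the size of the data. Datalog-like rules are being added to SHACL [1], which makes this a natural target.
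2. We show that no rewriting into stratified SHACL exists (Theorem 2). This remains so with a universal role and Boolean combinations of targets, the two extensions considered in [17].
3. We show that validation over all cores is undecidable, and not even arithmetical (Theorem 3). The proof uses nested existential restrictions, but neither nominals nor inverse roles in the ontology.

The first result rests on a structure theorem. Strong cores in OWL EL$^\exists$ are rigid, and they can be placed in the canonical forest so that all but boundedly many of their nodes keep their parent.

## 2 Preliminaries

*Data Graphs.* We use concept names $A,B$, role names $p$ and individuals $a,c$. A role $r$ is a role name $p$ or its inverse $p^-$. A *data graph* $\mathcal A$ is a finite set of atoms $A(c)$ and $p(c,c')$. We write $\mathit{Ind}$ for the set of individuals occurring in the data graph, ontology or shapes graph at hand. An *interpretation* consists of a set of nodes containing $\mathit{Ind}$ and a set of atoms over these nodes. Nodes in $\mathit{Ind}$ are *named*, and all others are *anonymous*. We identify a set of nodes with the substructure it induces.

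A *homomorphism* fixes $\mathit{Ind}$ and preserves atoms. It is an *embedding* if it is injective and also reflects atoms. If a composition $g\circ f$ of homomorphisms is an embedding, then so is $f$.

*(Stratified) SHACL.* Path and shape expressions are given by

$$E::=r\mid E\cup E\mid E\cdot E\mid E^*,$$

$$\varphi::=\top\mid c\mid s\mid A\mid\neg\varphi\mid\varphi\sqcap\varphi\mid\varphi\sqcup\varphi\mid{\geq_n}E.\varphi\mid E=E'\mid E\neq E',$$

where $s$ is a shape name. A node satisfies ${\geq_n}E.\varphi$ if at least $n$ of its $E$-successors satisfy $\varphi$. It satisfies $E=E'$, respectively $E\neq E'$, if its sets of $E$- and $E'$-successors are equal, respectively disjoint. We write $\exists E.\varphi$ for ${\geq_1}E.\varphi$ and $\forall E.\varphi$ for $\neg\exists E.\neg\varphi$.

A *shapes graph* $(\mathcal C,\mathcal G)$ consists of finitely many constraints $s\gets\varphi$, one for each shape name used, and finitely many targets $s(c)$, $s(A)$ or $s(\exists r.\top)$. It is *stratified* if the shape names can be given levels such that the constraint of $s$ uses no name of higher level, and under negation only names of lower level. Each level is evaluated as a least fixed point. This includes the non-recursive shapes graphs of [17]. An interpretation *validates* $(\mathcal C,\mathcal G)$ if, for each target $s(X)$, every node satisfying $X$ satisfies $s$.

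*Datalog.* Our programs have stratified negation. They read a data graph and a unary predicate listing $\mathit{Ind}$. They invent no values and use no order.

*Trees.* For a finite alphabet $\Gamma$, we view $\Gamma^*$ as a rooted tree with one successor relation per letter. We use Rabin's theorems on its monadic second-order (MSO) logic [20,21]. The MSO theory is decidable, the definable sets are effectively the regular languages, and for every satisfiable formula $\Phi(L)$ one can compute a regular language $L$ satisfying it.

## 3 Ontology Language OWL EL$^\exists$

An OWL EL$^\exists$ TBox $\mathcal T$ is a finite set of role axioms $p_1\circ\dots\circ p_k\sqsubseteq p$, with $k\geq1$, and concept axioms $C\sqsubseteq D$, where

$$C::=\top\mid A\mid c\mid C\sqcap C\mid\exists r.C,\qquad D::=\top\mid A\mid D\sqcap D\mid\exists p.c\mid\exists p.D.$$

The semantics is the usual one [3]. Inverse roles may occur on the left, so ranges are expressed by $\exists p^-.\top$. We treat $\bot$ as a concept name, whose emptiness a shape can check. The language contains OWL EL$^-$, and we do not assume acyclicity. Of OWL EL it omits self restrictions, reflexive roles, keys, datatypes and axioms that force two nodes to be equal.

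*Syntactic Restrictions.* We require the role axioms to be *regular* [14]. That is, for some strict order on role names, each has the form $p\circ p\sqsubseteq p$, $w\sqsubseteq p$, $p\circ w\sqsubseteq p$ or $w\circ p\sqsubseteq p$, where all roles in $w$ are below $p$. Let $L_p$ be the set of words obtained from $p$ by repeatedly replacing the right-hand side of a role axiom by its left-hand side. Regularity allows us to compute a finite automaton for each $L_p$ [14]. Our rewriting needs only these automata.

## 4 Combining SHACL and OWL

A model of $(\mathcal T,\mathcal A)$ is *universal* if it has a homomorphism into every model. We distinguish two notions of core, following [4,6].

**Definition 1.** A *core* of $(\mathcal T,\mathcal A)$ is a universal model all of whose endomorphisms are embeddings. It is *strong* if they are all automorphisms.

**Proposition 1.** *Let $\mathcal T$ be an OWL EL$^\exists$ TBox and $\mathcal A$ a data graph.*

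1. *A core is strong iff no proper induced substructure of it is a model.*
2. *If there is a strong core, then every core is isomorphic to it.*
3. *There is a strong core if there is a finite universal model.*
4. *There is a strong core if all role axioms have the form $p'\sqsubseteq p$.*

*Proof.* (1) The image of an embedding is a model, and a universal model maps into each of its submodels.

(2) Let $\mathcal K$ be a strong core and $\mathcal K'$ a core, with homomorphisms $f:\mathcal K\to\mathcal K'$ and $g:\mathcal K'\to\mathcal K$. Then $g$ is surjective because $g\circ f$ is, and an embedding because $f\circ g$ is.

(3) Take a universal model with the fewest nodes. Every endomorphism has an idempotent power. The image of that power is a retract, hence a universal model, so the power is the identity.

We prove (4) after Lemma 2. ∎

*Example 1.* Let $\mathcal A=\{A(a)\}$. With the axioms $A\sqsubseteq\exists q.A$, $q\sqsubseteq p$ and $p\circ p\sqsubseteq p$, there is an infinite strong core: a $q$-ray whose transitive closure is $p$. Now take instead

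$$A\sqsubseteq\exists b.T_0,\quad T_0\sqsubseteq\exists o.T_1,\quad T_1\sqsubseteq\exists o.T_0,\quad b\circ o\sqsubseteq b.$$

An $o$-ray with alternating labels, all of whose nodes are $b$-successors of $a$, gives a core. The ray may start with $T_0$ or with $T_1$. Neither core is strong, and the shape $\exists b.(T_0\sqcap\neg\exists o^-.\top)$ tells them apart.

We can now state our results.

**Theorem 1.** *Given an OWL EL$^\exists$ TBox $\mathcal T$ and a stratified shapes graph $(\mathcal C,\mathcal G)$, one can compute a stratified Datalog program that, on every data graph $\mathcal A$,*

- *derives $\mathsf{defined}$ iff $(\mathcal T,\mathcal A)$ has a strong core, and*
- *derives $\mathsf{valid}$ iff $(\mathcal T,\mathcal A)$ has a strong core that validates $(\mathcal C,\mathcal G)$.*

*In particular, both problems are decidable, and in PTime in data complexity.*

**Theorem 2.** *Let $\mathcal T=\{A\sqsubseteq\exists p.B,\ p\circ p\sqsubseteq p\}$, which has a finite strong core over every data graph. Let $\mathcal C=\{s\gets{\geq_3}p.B\}$ and $\mathcal G=\{s(a)\}$. No stratified shapes graph is validated by exactly those data graphs whose core validates $(\mathcal C,\mathcal G)$. This holds even with a universal role and Boolean combinations of targets.*

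**Theorem 3.** *There are fixed non-recursive shapes graphs $\mathcal S$ and $\mathcal S'$ with the following property. Given an OWL EL$^\exists$ TBox $\mathcal T$ without nominals and inverse roles such that $(\mathcal T,\{A(a)\})$ has a core, it is*

- *$\Sigma^1_1$-hard to decide whether some core validates $\mathcal S$,*
- *$\Pi^1_1$-hard to decide whether every core validates $\mathcal S'$, and*
- *$\Pi^1_1$-hard to decide whether all cores agree on $\mathcal S$.*

The rewriting of Theorem 1 has two phases:

- *core selection*, which describes the strong core as a subset of a canonical forest;
- *shape evaluation*, which evaluates the constraints on this description.

Section 5 develops both. Section 6 proves Theorems 2 and 3.

## 5 Rewriting Techniques

Throughout this section $\mathcal T$ is fixed and $\mathcal A$ varies.

*The Canonical Model.* Let $\Gamma$ be the set of subconcepts $e=\exists p_e.D_e$ of right-hand sides in $\mathcal T$ such that $D_e$ is not a nominal. We add the tautologies $e\sqsubseteq e$ to $\mathcal T$. Nodes will be words $aw$ with $a\in\mathit{Ind}$ and $w\in\Gamma^*$. The *depth* of $aw$ is $|w|$, the *parent* of $xe$ is $x$, and the *subtree* of $x$ is $x\Gamma^*$.

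We *impose* a concept on a node $x$ as follows. For $A$ we add $A(x)$, and for $\exists p.c$ we add $p(x,c)$. For a conjunction we impose both conjuncts. For $e\in\Gamma$ we add the node $xe$ and the atom $p_e(x,xe)$, and impose $D_e$ on $xe$.

The canonical model $\mathcal U$ is obtained from $\mathcal A$ by exhaustively applying the role axioms, and imposing $D$ on $x$ whenever $x$ satisfies $C$ and $C\sqsubseteq D\in\mathcal T$. By the tautologies, $xe\in\mathcal U$ iff $x\in e^{\mathcal U}$. Role atoms that are in $\mathcal A$ or were imposed are *basic*. Thus $p(x,y)$ holds in $\mathcal U$ iff a basic path with label in $L_p$ leads from $x$ to $y$.

We call $y$ an *$e$-witness* of $x$ if $p_e(x,y)$ holds in $\mathcal U$ and $y\in D_e^{\mathcal U}$. Endomorphisms of $\mathcal U$ preserve this relation.

**Lemma 1.** *The model $\mathcal U$ is universal. If $P\supseteq\mathit{Ind}$ is a prefix-closed set of nodes, then a map $h:P\to\mathcal U$ extends to an endomorphism of $\mathcal U$ iff it fixes $\mathit{Ind}$ and $h(xe)$ is an $e$-witness of $h(x)$ for all $xe\in P$.*

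*Proof.* We define a homomorphism $h$ into a given model along the construction of $\mathcal U$. Inductively, whenever $D$ is imposed on $x$, the node $h(x)$ satisfies $D$. When $xe$ is created, we may therefore send it to a $p_e$-successor of $h(x)$ satisfying $D_e$, and any such successor will do. If the model is $\mathcal U$ and $xe\in P$, we take the prescribed one. The converse holds because $xe$ is an $e$-witness of $x$. ∎

We will use three tools.

- *Traces.* Write $x\preceq y$ if some endomorphism maps $x$ to $y$, and $x\approx y$ if also $y\preceq x$. A *trace* of $x=ae_1\cdots e_n$ is a sequence $a=y_0,\dots,y_n$ in which each $y_i$ is an $e_i$-witness of $y_{i-1}$. By Lemma 1, $x\preceq y$ iff some trace of $x$ ends in $y$.
- *Shifts.* Let $f$ be an endomorphism, $xe\in\mathcal U$, and $y$ an $e$-witness of $f(x)$. Redefining $f$ on the subtree of $xe$ by $xew\mapsto yw$ gives an endomorphism. This follows from Lemma 1 by induction on $|w|$: once $xew\preceq yw$ is known, $xewe'\in\mathcal U$ implies $ywe'\in\mathcal U$. The same argument shifts several disjoint subtrees at once.
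- *Remote witnesses.* An $e$-witness $y$ of an anonymous node $x$ is *remote* if some basic path from $x$ to $y$ with label in $L_{p_e}$ contains a named node. If $x$ has such a witness, we call $e$ *external* at $x$.

For an anonymous node $x$ and an endomorphism $h$, we have the following.

- **(R1)** A witness of $x$ that is not remote is a proper descendant of $x$.
- **(R2)** If $y$ is a remote $e$-witness of $x$, then $y$ is an $e$-witness of $h(x)$.
- **(R3)** If $y$ is a remote $e$-witness of $x$ and $h(x)$ is anonymous, then $h(y)$ is a remote $e$-witness of $h(x)$.

Indeed, basic edges from anonymous nodes lead to children or to named nodes, which gives (R1). For (R2), apply $h$ to the path up to the named node and keep the rest. For (R3), apply $h$ to the whole path and expand each resulting atom into a basic path.

A set $K$ with $\mathit{Ind}\subseteq K\subseteq\mathcal U$ is *closed* if every $x\in K$ with $xe\in\mathcal U$ has an $e$-witness in $K$. Closed sets are universal models. Role axioms pass to induced substructures, we have $C^K\subseteq C^{\mathcal U}$, and $D^{\mathcal U}\cap K\subseteq D^K$ follows by induction on the subconcepts $D$ of right-hand sides.

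**Lemma 2.** *A closed set $K$ is a strong core if every anonymous $y=xe\in K$ satisfies one of the following:*

- **(C1)** *$x\in K$, and $y$ is the only $e$-witness of $x$ in $K$;*
- **(C2)** *every trace of $y$ that lies in $K$ ends in $y$.*

*Proof.* By induction on depth, every homomorphism $g:\mathcal U\to K$ fixes $K$ pointwise. There is such a $g$, since $K$ is a model. If $f$ is an endomorphism of $K$, then $f\circ g$ is another one, so $f$ is the identity. ∎

*Proof of Proposition 1(4).* Every witness of a node $x$ is now named or a child of $x$. Among the letters $e$ with $xe\in\mathcal U$, put $e\leq e'$ if $xe'$ is an $e$-witness of $x$. By Lemma 1, $e\leq e'$ implies that every $e'$-witness of $x$ is an $e$-witness. Hence $\leq$ is a preorder, and the letters without a named witness are upward closed. Starting from $\mathit{Ind}$, keep below each kept node one child for each maximal class of such letters. The resulting set is closed and satisfies (C1) everywhere. ∎

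*The Structure of Strong Cores.* For Lemmas 3–5, assume that $(\mathcal T,\mathcal A)$ has a strong core $\mathcal K$. A *copy* is the image of a homomorphism from $\mathcal K$ to $\mathcal U$.

**Lemma 3.** *Every homomorphism $\mathcal K\to\mathcal U$ is an embedding. Every copy $K$ admits a retraction $\rho:\mathcal U\to K$. The copies are exactly the minimal closed sets.*

*Proof.* For $f:\mathcal K\to\mathcal U$ and $g:\mathcal U\to\mathcal K$, the map $\alpha=g\circ f$ is an automorphism. So $f$ is an embedding, and $\rho=f\circ\alpha^{-1}\circ g$ retracts $\mathcal U$ onto the image $K$. For $x\in K$, the node $\rho(xe)$ is an $e$-witness of $x$, so $K$ is closed. Every closed set is a model and therefore contains a copy. Finally, no copy properly contains another, since $\mathcal K$ is strong. ∎

**Lemma 4.** *Let $K$ be a copy with retraction $\rho$.*

1. *Every $y=xe\in K$ is the only $e$-witness of $\rho(x)$ in $K$.*
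2. *The identity is the only endomorphism of $K$. Hence $x\in K$ and $x\preceq y$ imply $\rho(y)=x$.*

*Proof.* (1) The node $y=\rho(xe)$ is such a witness. Suppose $y'\in K$ is another. Shift $\rho$ on the subtree of $y$ so that $y\mapsto y'$, and then apply $\rho$. This gives a homomorphism $h:\mathcal U\to K$ with $h(y)=y'$. Its restriction $\sigma$ to $K$ is an automorphism fixing all nodes outside $y\Gamma^*$, so $\sigma$ permutes $K\cap y\Gamma^*$. Hence $y'$ is a proper descendant of $y$, and $h(yw)=y$ for some $yw\in K$ with $w=e_1\cdots e_n$ and $n\geq1$.

Put $y_i=h(ye_1\cdots e_i)$. Each $y_i$ is an $e_i$-witness of $y_{i-1}$, and the sequence leads from $y'$ to its ancestor $y$. Let $i$ be the first step that does not go to a proper descendant. By (R1), $y_i$ is a remote witness of $y_{i-1}$. Put $\tau=\sigma^{-1}\circ\rho$. By (R2),

$$y=\tau(y_0),\ \dots,\ \tau(y_{i-1}),\ y_i,\ \dots,\ y_n=y$$

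is again a sequence of witnesses along $w$. By Lemma 1, some endomorphism of $\mathcal U$ fixes $y$ and maps $yw$ to $y$. It is not injective on $K$, contradicting Lemma 3.

(2) Suppose an automorphism $\sigma$ of $K$ moves some node, and let $y=xe$ be a moved node of least depth. Put $z=\rho(x)$. Both $\sigma$ and $\sigma^{-1}$ extend to endomorphisms of $\mathcal U$. So by (1), $\sigma(y)$ is the only $e$-witness of $\sigma(z)$ in $K$.

But $y$ is an $e$-witness of $\sigma(z)$ too. If $z$ is named or a proper ancestor of $y$, this is because $\sigma(z)=z$. Otherwise it follows from (R1) and (R2). Thus $\sigma(y)=y$, a contradiction.

For the last claim, compose $\rho$ with an endomorphism mapping $x$ to $y$, and restrict the result to $K$. ∎

Let $K$ be a set of nodes. An *orphan* of $K$ is an anonymous node of $K$ whose parent is not in $K$. A node $y\in K$ is *shared* if there are an anonymous $z\in K$ and a letter $e$ external at $z$ such that $y$ is the only $e$-witness of $z$ in $K$. Put $m=|\Gamma|\cdot2^{n_0q_0}$, where $n_0$ is the number of individuals in $\mathcal T$ and $q_0$ is the total number of states of the automata for its roles.

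**Lemma 5.** *Every copy has at most $m$ shared nodes. In some copy, every orphan is shared.*

*Proof.* On a basic path from an anonymous node $z$, the first named node is an individual of $\mathcal T$. Consider the set of pairs $(c,q)$ such that $c$ occurs in $\mathcal T$ and some basic path from $z$ to $c$ leads the automaton for $L_{p_e}$ to state $q$. This set and $e$ determine the remote $e$-witnesses of $z$. So there are at most $m$ different sets of remote witnesses. If $y$ is shared through $z$ and $e$, then the corresponding set meets the copy, by (R3) applied to $\rho$, and it does so exactly in $y$. This proves the bound.

For the second claim, enumerate a copy $K_0$ as $x_1,x_2,\dots$ and consider the homomorphisms $g:K_0\to\mathcal U$ that increase no depth. Each node has finitely many possible images. By compactness, some such $g$ makes the sequence of depths of $g(x_1),g(x_2),\dots$ lexicographically least. Let $K=g(K_0)$, with retraction $\rho$.

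Suppose $y=xe$ is an orphan of $K$ that is not shared, and put $z=\rho(x)$. By Lemma 4(1) and (R1), $z$ is named or a proper ancestor of $y$. Since $z\in K$ and $x\notin K$, the depth of $z$ is smaller than that of $x$. Shift $\rho$ on the subtree of $y$ by $yw\mapsto zew$. This fixes $K\setminus y\Gamma^*$ and lowers all depths in $K\cap y\Gamma^*$, contradicting the choice of $g$. ∎

**Lemma 6.** *From $\mathcal T$ one can compute a finite list $\mathcal L$ of regular languages over $\Gamma$ with the following property. Whenever $(\mathcal T,\mathcal A)$ has a strong core, there is a copy $K$ in which every orphan is shared and $\{w\mid jw\in K\}\in\mathcal L$ for all $j\in\mathit{Ind}\cdot\Gamma$.*

*Proof.* We use the composition method [23]. Consider the forest $\mathit{Ind}\cdot\Gamma^*$ with its successor relations, the atoms of $\mathcal A$ and constants for the individuals of $\mathcal T$. The model $\mathcal U$ is MSO-definable in this structure by formulas depending only on $\mathcal T$. Indeed, its nodes and the sets of nodes on which each concept is imposed form a least fixed point, and its roles are regular paths of basic edges. So there is an MSO formula $\Phi(K)$, of quantifier rank $k$ say, stating that $K$ is a minimal closed set all of whose orphans are shared.

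There are finitely many rank-$k$ MSO types of rooted trees $(\Gamma^*,L)$. By Rabin's theorems we can compute a regular $L$ for each type that is realised. Let $\mathcal L$ list these languages.

By Lemmas 3 and 5, some $K$ satisfies $\Phi$. Below each $j\in\mathit{Ind}\cdot\Gamma$, replace $K$ by the member of $\mathcal L$ of the same type. This preserves $\Phi$, because Duplicator can play the $k$-round MSO game in each subtree separately. By Lemma 3, the new set is a copy. ∎

*Infinite Trees in Datalog.* Call the elements of $J=\mathit{Ind}\cup\mathit{Ind}\cdot\Gamma$ *stems*. We write a named node $a$ as $(a,\varepsilon)$ and a node $aew$ as $(ae,w)$, so that $\mathcal U\subseteq J\times\Gamma^*$. A *data predicate* is a relation on $J$ defined by a stratified Datalog program that does not depend on $\mathcal A$. The letters of stems are stored in predicate names. Data predicates are closed under first-order definitions and positive recursion.

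In the spirit of Feferman and Vaught [10], call a relation on $J\times\Gamma^*$ *split* if it is a finite union of terms

$$P(j_1,\dots,j_k)\wedge R(w_1,\dots,w_k),$$

where $P$ is a data predicate and $R$ is MSO-definable in $\Gamma^*$. The terms must not depend on $\mathcal A$. A binary split relation is *tame* if its terms can be chosen so that each is of one of two kinds: *local*, meaning that $P$ implies $j_1=j_2$, or a *product*, meaning that $R=L\times L'$ with $L,L'$ regular. By splitting off the diagonal, we may assume when convenient that product terms imply $j_1\neq j_2$.

**Lemma 7.** *The following hold effectively.*

1. *Split relations are closed under first-order definitions.*
2. *Tame relations are closed under union, converse, composition, restriction to split sets, and reflexive-transitive closure.*
3. *Consider a finite system of set equations $X_i=\theta_i$, where each $\theta_i$ is a split set, a union or intersection of variables, or ${\geq_n}S.X_{i'}$ with $S$ tame. Its least solution is split.*

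*Proof.* (1) Equality is a term. The intersection of two terms is a term, and the complement of a term is a union of two terms. An existential quantifier distributes over unions and acts on $P$ and $R$ separately.

(2) Union, converse and restriction are immediate. Two local terms compose to a local term. Every other composition of terms is a product or empty.

Now write a tame relation as $\Lambda\cup\Pi$, with $\Lambda$ local and $\Pi$ a union of products. The relation $\Lambda^*$ is local: distinguish which of the finitely many predicates $P(j,j)$ hold, and take the closure in MSO. Moreover,

$$(\Lambda\cup\Pi)^*=\Lambda^*\cup(\Lambda^*\Pi\Lambda^*)^+,$$

and $\Lambda^*\Pi\Lambda^*$ is a union of products $P_i\wedge(L_i\times L_i')$. Its transitive closure is the union of the products $P_{i,i'}\wedge(L_i\times L'_{i'})$. Here $P_{i,i'}$ is the union of all compositions $P_{i_1}\circ\dots\circ P_{i_k}$ with $i_1=i$, $i_k=i'$ and $L'_{i_l}\cap L_{i_{l+1}}\neq\emptyset$ for all $l<k$. This is a data predicate.

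(3) Let $n_{\max}$ be the largest number in the system. Partition $\Gamma^*$ into finitely many regular *classes* such that each language in a product term is a union of classes. For $j\neq j'$, whether $S$ relates $(j,w)$ to $(j',w')$ depends on $w,w'$ only through their classes. For given classes it is a data predicate of $j,j'$.

For an assignment of the variables, we record two kinds of facts about each stem $j$, for $1\leq l\leq n_{\max}$.

- $\mathit{Out}(j)$ contains $(i,Z,l)$ if $X_i$ has at least $l$ elements $(j,w)$ with $w$ in class $Z$.
- $\mathit{In}(j)$ contains $(S,i,Z,l)$ if the elements $(j,w)$ with $w\in Z$ have at least $l$ $S$-successors in $X_i$ whose stem is not $j$.

The facts $\mathit{In}$ are obtained from $\mathit{Out}$ by rules that are positive in $\mathit{Out}$. Such a rule selects at most $l$ distinct pairs of a stem and a class, and adds up their contributions.

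Conversely, fix a value $\sigma$ for $\mathit{In}(j)$. Fix also the truth values $\kappa$ at $j$ of the predicates occurring in local terms and split sets. The system restricted to $\{j\}\times\Gamma^*$ is then a monotone MSO system on $\Gamma^*$. Its least solution $\mathit{Sol}(\kappa,\sigma)$ is a computable tuple of regular languages, monotone in $\sigma$. For each of the finitely many pairs $(\kappa,\sigma)$, add rules that derive the $\mathit{Out}$-facts of $\mathit{Sol}(\kappa,\sigma)$ at $j$ whenever $\kappa$ holds at $j$ and $\sigma\subseteq\mathit{In}(j)$.

At the least fixed point of all these rules, assigning $\mathit{Sol}(\kappa,\mathit{In}(j))$ to each stem $j$ solves the system. By induction on derivations, every derived fact holds in every solution, so this solution is the least. It is split by a case distinction on $\kappa$ and $\mathit{In}(j)$. ∎

**Lemma 8.** *In $\mathcal U$, the set of nodes, the extensions of concepts and the sets $\{x\mid e\text{ is external at }x\}$ are split. All roles and witness relations are tame.*

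*Proof.* The role atoms of $\mathcal A$ and the relations $\{(x,xe)\}$ and $\{(x,c)\}$ are tame. Introduce variables for the set of nodes, for the nodes on which a given concept is imposed, and for the nodes satisfying a given subconcept of a left-hand side. For each such subconcept $\exists r.C$ and each automaton state, add a variable for the nodes from which a basic path accepted from that state leads to $C$. For inverse $r$, reverse both the automaton and the edges.

A basic edge is an atom of $\mathcal A$, or a pair $(x,xe)$ or $(x,c)$ conditioned on a variable holding at $x$. Thus the definition of $\mathcal U$ is a system as in Lemma 7(3). It follows that the basic edges are tame. Roles are then tame by Lemma 7(2), applied to regular expressions for the $L_p$. Concepts are first-order definable, and witness relations are restrictions of roles. Remote witnesses are obtained by cutting the run of the automaton at a named node. ∎

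*Selecting the Core.* Compute a number $N\geq1$ with two properties.

- **(N1)** If $L\in\mathcal L$ has only finitely many words $we$ with $w\notin L$, then they are all shorter than $N$.
- **(N2)** If a named node has an $e$-witness in $jL$, where $j\in\mathit{Ind}\cdot\Gamma$ and $L\in\mathcal L$, then it has one in $jL$ of depth at most $N$.

For (N2), tameness shows that $\{w\mid jw\text{ is an }e\text{-witness of }a\}$ is a union of regular languages from a fixed finite list. It suffices to exceed the length of a shortest word in each non-empty intersection of such a language with a member of $\mathcal L$.

A *guess* consists of at most $m$ distinct stems $j_i$ of depth one and languages $L_i\in\mathcal L$ with $j_iL_i\subseteq\mathcal U$. Its *fixed part* is $F=\mathit{Ind}\cup\bigcup_i j_iL_i$. There are only polynomially many guesses, and we will recover the rest of the core without further search.

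A node $ae\in\mathcal U$ of depth one, other than the $j_i$, is *essential* if $a$ has no $e$-witness in $F$, and every $e$-witness $y$ of $a$ of depth at most $N$ satisfies $y\preceq ae$.

A non-empty prefix-closed language $L\in\mathcal L$ *fits* an essential node $k$ if $kL\subseteq\mathcal U$ and the following hold for all $x\in kL$ and $xe\in\mathcal U$.

- **(F1)** If $e$ is not external at $x$, then $x$ has an $e$-witness in $kL$.
- **(F2)** If $xe\in kL$, then $e$ is not external at $x$, and $xe$ is the only $e$-witness of $x$ in $kL$.

Choose a representative $k$ of each $\approx$-class of essential nodes, and let $L(k)$ be the first language in $\mathcal L$ that fits $k$. We discard the guess if some $L(k)$ does not exist. Otherwise its *candidate* is

$$\widehat K=F\cup\bigcup_k kL(k).$$

The candidate is *certified* if it is closed and each of its anonymous nodes either satisfies (C1), or lies in $F$, has depth at most $N$ and satisfies (C2). By Lemma 2, a certified candidate is a strong core.

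The choice of representatives does not matter. If $k\approx k'$, then the shifts $kw\mapsto k'w$ and $k'w\mapsto kw$ of the identity are endomorphisms. Together with (R3), this gives $L(k)=L(k')$. Shifting all representatives at once gives a bijection between the two candidates that fixes $F$. It preserves atoms, the sets $e^{\mathcal U}$ and the witness relations in both directions. Finally, (C1) at $k$ says that $k$ is the only node $y$ of the candidate with $k\preceq y$, and this condition is invariant too.

**Lemma 9.** *If $(\mathcal T,\mathcal A)$ has a strong core, then some guess has a certified candidate.*

*Proof.* Take $K$ from Lemma 6, with retraction $\rho$. Guess the depth-one stems whose subtrees contain a shared node of $K$, together with their languages in $K$. By Lemma 5 there are at most $m$ of them. Outside $F$, the copy $K$ has no shared nodes and hence no orphans. Therefore

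$$K=F\cup\bigcup_{k\in S}kL^k,$$

where $S$ is the set of depth-one nodes of $K\setminus F$ and each $L^k\in\mathcal L$ is prefix-closed.

*The set $S$ is a set of representatives.* Let $k=ae\in S$. Every $e$-witness $y$ of $a$ has $k\preceq y$, so $\rho(y)=k$ by Lemma 4(2). Hence $y\preceq k$ and $y\notin F$, and $k$ is essential. The same lemma shows that distinct members of $S$ are inequivalent.

Conversely, let $ae$ be essential. By closedness and (N2), $a$ has an $e$-witness $y\in K\setminus F$ of depth at most $N$. Then $y\approx ae$, and it remains to show that $y$ has depth one.

Suppose $y=xe'$ with $x$ anonymous. Since $y$ is no orphan, $x\in K$. Take an endomorphism $h$ with $h(y)=ae$. We have $\rho(h(x))=x$, so $h(x)$ is anonymous. Its $e'$-witness $ae$ has depth one and is remote by (R1). By (R3) applied to $\rho$, the letter $e'$ is external at $x$. By Lemma 4(1), $y$ is then shared, contradicting $y\notin F$.

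*The candidate exists.* The language $L^k$ fits $k$. Condition (F1) follows from closedness and (R1). Condition (F2) follows from Lemma 4(1) and the absence of shared nodes outside $F$. Let $\widehat K$ be the candidate with representatives $S$.

*The candidate is a copy.* Let $h$ be the identity on $S$ and outside the subtrees of $S$. We extend it by induction on depth so that it maps each $kL^k$ into $kL(k)$ and respects witnesses. Suppose $x,xe\in kL^k$ and $h(x)$ is defined. Then $x\preceq h(x)$, so $h(x)e\in\mathcal U$ and $\rho(h(x))=x$. The letter $e$ is not external at $x$, so by (R3) it is not external at $h(x)$. By (F1), $h(x)$ has an $e$-witness in $kL(k)$, which we take as $h(xe)$.

By Lemma 1, $h$ extends to an endomorphism. Thus $K'=h(K)$ is a copy with $F\cup S\subseteq K'\subseteq\widehat K$. Now let $x,xe\in kL(k)$ with $x\in K'$. As $K'$ is closed, it contains an $e$-witness of $x$. By (F2) and (R1), this witness lies in $kL(k)$ and equals $xe$. By induction on depth, $K'=\widehat K$.

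*The candidate is certified.* As a copy it is closed. By Lemma 4(1), its anonymous nodes other than orphans satisfy (C1). Its orphans lie in $F$ and are exactly the orphans of $K$. They are finitely many, so by (N1) they have depth at most $N$. They satisfy (C2) by Lemma 4(2). ∎

*Proof of Theorem 1.* We treat each tuple of at most $m$ languages from $\mathcal L$ separately. The guessed stems are carried as additional arguments of all predicates. The fixed part is then split. For $y$ of depth at most $N$, the condition $y\preceq ae$ is first-order over the witness relations, by a disjunction over the finitely many words of length at most $N$. By Lemmas 7(1) and 8, being a guess, being essential, equivalence of essential nodes and "$L$ fits $k$" are therefore data predicates.

A program cannot choose representatives, so we work with classes. Let $J'$ consist of the named nodes, the guessed stems and the $\approx$-classes of essential nodes. We let $([k],w)$ stand for $kw$. A program over $J'$ is simulated over $J$ by using $\approx$ as equality on essential nodes, and the proof of Lemma 7 applies to $J'$ unchanged.

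The candidate is a split subset of $J'\times\Gamma^*$. Its atoms, the sets $e^{\mathcal U}$ and the witness relations remain split, and the binary ones remain tame. To see this, replace each data predicate in their terms by the statement that it holds for some choice of one representative per class. This is correct because the relations do not depend on that choice.

Being certified is now a first-order condition over split relations. At a node $([k],\varepsilon)$, we express (C1) by saying that it is the only $e$-witness of $a$ for some $ae\in[k]$. A first-order sentence over split relations is a data predicate, by Lemma 7(1) and the decidability of MSO on $\Gamma^*$. We derive $\mathsf{defined}$ if some guess has a certified candidate. This is correct by Lemmas 2 and 9.

It remains to evaluate the shapes on the candidate. All path expressions are tame by Lemma 7(2). We proceed level by level. An expression without shape names of the current level is first-order over split relations, which covers counting, equality and disjointness. It is split by Lemma 7(1). After introducing variables for the remaining subexpressions, the constraints of the level form a system as in Lemma 7(3). So all shapes are split, and satisfaction of the targets is a data predicate. We derive $\mathsf{valid}$ if some certified candidate satisfies the targets. This is correct by Lemmas 2 and 9 and Proposition 1(2). ∎

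The program depends only on the TBox and the shapes graph, so its size is constant in the data. We do not claim an elementary bound on this constant.

## 6 Limits of Rewriting

*Shapes Do Not Suffice.* Under transitivity, the core counts strongly connected components of the data. Shapes cannot do so. As in the expressiveness results of Bogaerts et al. [5], we compare two highly symmetric graphs.

*Proof of Theorem 2.* The TBox creates only $B$-nodes, which trigger no existential axiom, so a finite strong core always exists.

Take any stratified shapes graph, and let $n\geq2$ exceed all numbers in it. For $k\in\{2,3\}$, let $\mathcal A_k$ consist of $a$ and a set $W$ of fresh individuals, partitioned into $k$ groups of size $n$. It contains $A(x)$ and $p(a,x)$ for all $x\in W$, and $p(x,y)$ for all $x,y$ in the same group, including $x=y$.

Add one anonymous $B$-node per group, with $p$-edges from $a$ and from that group. The result is a universal model whose only endomorphism is the identity. So the core validates $(\mathcal C,\mathcal G)$ iff $k=3$.

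Now evaluate the given shapes graph on $\mathcal A_k$ itself. From a node $x$ in a group $Q$, every path expression reaches a union of the blocks

$$\{x\},\quad Q\setminus\{x\},\quad W\setminus Q,\quad\{a\},\quad O,$$

where $O$ contains the other individuals of the shapes graph, which are isolated. Which blocks are reached depends only on the expression. This is because every role, including the universal one, maps each block to a union of blocks in a way independent of $x$ and $k$. The same holds from $a$ and from the nodes of $O$, with $W$ as one block and all other nodes as singletons.

Each block inside $W$ is a singleton in both graphs or has at least $n-1$ elements in both. By induction on levels, fixed-point stages and expressions, every shape has one and the same truth value at all nodes of $W$ in both graphs. It also has the same value in both graphs at each node of $O\cup\{a\}$. Hence the two graphs satisfy the same targets. ∎

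*Arbitrary Cores Are Undecidable.* Example 1 shows that a core may choose the label with which a ray starts. We use such choices to write tiles along two infinite paths. Elsewhere in the model, the same two paths appear interleaved. A homomorphism into an interleaving creates a new edge exactly when two tiles do not match, and so only correct tilings survive in a core. As in [8], multiplication on the natural numbers supplies the structure that a tree lacks.

Let $\Theta=\{0,\dots,|\Theta|-1\}$ be a set of at least two tiles, and let $H,V\subseteq\Theta^2$. Let $R_1$ be equality, $R_2=H$ and $R_3=V$. A *conflict* is a triple $f=(d,i,j)$ with $d\in\{1,2,3\}$ and $(j,i)\in\Theta^2\setminus R_d$. There is at least one. Maps $\lambda,\mu:\{1,2,\dots\}\to\Theta$ are *compatible* if $(\mu(n),\lambda(dn))\in R_d$ for all $n$ and $d$. That is, $\lambda=\mu$ and

$$(\lambda(n),\lambda(2n))\in H,\qquad(\lambda(n),\lambda(3n))\in V\qquad\text{for all }n.$$

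The TBox contains the following axioms, where $f_1,\dots,f_c$ are the conflicts and tile indices are taken modulo $|\Theta|$:

$$\begin{aligned}
&A\sqsubseteq\exists t.Z,\qquad t\circ q\sqsubseteq t,\\
&Z\sqsubseteq\exists u.X\sqcap\exists v.Y\sqcap\exists q.(Z\sqcap\exists g_{f_1,0}.G_{f_1}\sqcap\dots\sqcap\exists g_{f_c,0}.G_{f_c}),\\
&X\sqsubseteq\exists u.X\sqcap\exists b.T_0,\qquad Y\sqsubseteq\exists v.Y\sqcap\exists b.T_0,\\
&T_i\sqsubseteq\exists o.T_{i+1},\qquad b\circ o\sqsubseteq b.
\end{aligned}$$

For each conflict $f=(d,i,j)$, let $C_1,\dots,C_\ell$ be the sequence

$$Y,\ \top,\ (X,\top,T_i,\top)^{d-1},\ X,\ \top,\ T_i,\ T_j,\ G_f.$$

We add $g_{f,l}\sqsubseteq g$ for $0\leq l\leq\ell$, and

$$G_f\sqsubseteq\exists g_{f,1}.(C_1\sqcap\exists g_{f,2}.(C_2\sqcap\dots\exists g_{f,\ell}.C_\ell)).$$

A node $z$ with a $g_{f,0}$-successor in $G_f$ thus starts an infinite periodic path, which we call the *$f$-zipper* of $z$. Each period has one $Y$-node and $d$ $X$-nodes. Finally, for the role word $w$ of a segment of this path, we add

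- $w\sqsubseteq u$ if the segment leads from $z$ or an $X$-node to the next $X$-node;
- $w\sqsubseteq v$ if it leads from $z$ or a $Y$-node to the next $Y$-node;
- $w\sqsubseteq b$ if it leads from an $X$-node to the node two steps later, or from a $Y$-node to position $\ell-1$ of the same period.

These are finitely many axioms. The roles $g_{f,l}$ identify positions in the period, so the axioms link only the indicated nodes of a zipper. The TBox is regular: put $q$, $o$ and all $g_{f,l}$ below the other roles.

Call an infinite $o$-ray labelled $T_i,T_{i+1},\dots$ a *dial*. Let $\mathcal M$ consist of $A(a)$ and a $q$-ray of $Z$-nodes $z_1,z_2,\dots$, each a $t$-successor of $a$. Every $z_k$ has one zipper for each conflict, and every tile node on a zipper is the first node of a dial. We close this structure under the role axioms. Each $X$- or $Y$-node then has $b$-edges to exactly the nodes of one dial of its own.

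The structure $\mathcal M$ is a model. It is universal: in any model, start from a $t$-successor of $a$ in $Z$, map $z_1$ to a witness of its $q$-restriction, and continue along the axioms. It is also a core. All its anonymous nodes are reached from $z_1$ by the roles $q$, $o$ and $g_{f,l}$, which are functional in $\mathcal M$. So every endomorphism is a translation along the $q$-ray, and hence an embedding.

Let $\mathcal B_{\lambda,\mu}$ consist of a $Z$-node $z_0$, a $u$-ray $z_0,x_1,x_2,\dots$ with all $x_n$ in $X$, and a $v$-ray $z_0,y_1,y_2,\dots$ with all $y_n$ in $Y$. Each $x_n$ has $b$-edges to all nodes of a dial of its own that starts with $T_{\lambda(n)}$. Likewise, $y_n$ has a dial that starts with $T_{\mu(n)}$. All these nodes are anonymous.

**Lemma 10.** *For each $k\geq1$, there is a homomorphism $\mathcal B_{\lambda,\mu}\to\mathcal M$ with $z_0\mapsto z_k$. All such homomorphisms are embeddings iff $\lambda,\mu$ are compatible.*

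*Proof.* These homomorphisms are exactly the maps obtained by the following independent choices. Choose a zipper of $z_k$ and send each $x_n$ to its $n$-th $X$-node. Choose a zipper of $z_k$ and send each $y_n$ to its $n$-th $Y$-node. Send each dial onto a tail of the corresponding dial that starts with the right tile. Such tails always exist.

Each such map is injective, and it reflects all atoms except possibly edges of zippers. Every zipper edge has an endpoint at a position labelled $\top$ or $G_f$, which is outside the image, with one exception per period. In period $n$ of the $(d,i,j)$-zipper, the exception is the edge from $T_i$ to $T_j$. It joins the first nodes of the dials of the $dn$-th $X$-node and the $n$-th $Y$-node.

The first node of a dial can only be the image of a first node. So some choice puts both endpoints of this edge in the image iff $\lambda(dn)=i$ and $\mu(n)=j$. ∎

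Call a node *bare* if it satisfies

$$\beta=\neg\exists\,(u\cup v\cup b)^*\cdot(g\cup g^-).\top.$$

**Lemma 11.**

1. *If $\lambda,\mu$ are compatible, then $\mathcal M_{\lambda,\mu}=\mathcal M\cup\mathcal B_{\lambda,\mu}\cup\{t(a,z_0),q(z_0,z_1)\}$ is a core.*
2. *Let $\mathcal K$ be a core and $z$ a bare $t$-successor of $a$. Then $z$ is the root of an induced substructure isomorphic to $\mathcal B_{\lambda,\mu}$, for some compatible $\lambda,\mu$. The other nodes of this substructure have no edges to or from the rest of $\mathcal K$.*

*Proof.* (1) The structure is a model. Its homomorphisms into $\mathcal M$ are the maps that send $z_0$ to some $z_k$, translate $\mathcal M$ by $k$ steps, and map $\mathcal B_{\lambda,\mu}$ below $z_k$ as in Lemma 10. Such maps exist, so the model is universal. They are all embeddings. Composing an endomorphism with one of them shows that the endomorphism is an embedding too.

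(2) A composition $\mathcal K\to\mathcal M\to\mathcal K$ is an embedding, so we may assume that $\mathcal K$ is an induced substructure of $\mathcal M$. Being a model, $\mathcal K$ contains a $u$-ray and a $v$-ray from $z$. It meets the dial of each $X$- and $Y$-node on these rays in a non-empty tail. Let $\lambda,\mu$ record the first tiles of these tails.

As $z$ is bare, no $g$-edge of $\mathcal K$ touches the rays or tails. So they form a structure isomorphic to $\mathcal B_{\lambda,\mu}$, attached to the rest of $\mathcal K$ only at $z$.

If $\lambda,\mu$ were incompatible, Lemma 10 would give a homomorphism from this structure to $\mathcal M$ that fixes $z$ and is not an embedding. Extend it by the inclusion on the rest of $\mathcal K$, and compose with a homomorphism $\mathcal M\to\mathcal K$. The result is an endomorphism of $\mathcal K$ that is not an embedding, a contradiction. ∎

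*Proof of Theorem 3.* Harel [12] showed that the following problem is $\Sigma^1_1$-complete. Given a finite set $\Theta_0$, relations $H_0,V_0\subseteq\Theta_0^2$ and a tile $\theta$, is there a map $\tau:\mathbb N^2\to\Theta_0$ with $(\tau(x,y),\tau(x+1,y))\in H_0$ and $(\tau(x,y),\tau(x,y+1))\in V_0$ everywhere, such that $\tau(0,y)=\theta$ for infinitely many $y$?

Take $\Theta=\Theta_0\times\{0,1\}$, and call the tiles with second component $1$ *flagged*. Let $H$ require $H_0$ of the first components. Let $V$ require $V_0$ of the first components and equality of the second. Add $T_i\sqsubseteq\mathit{Flag}$ for all flagged tiles $i$, and $T_{(\theta,1)}\sqsubseteq\mathit{Rec}$. These labels are determined by the tiles, so Lemmas 10 and 11 are unaffected.

A map $\tau$ as above exists iff there is a $\lambda$, compatible with itself, such that

- $\lambda(1)$ is flagged,
- $\lambda(n)$ is not flagged for any $n>1$ that is not divisible by $3$, and
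- $\lambda(n)=(\theta,1)$ for infinitely many $n$.

Indeed, for such a $\lambda$ the flagged positions are exactly the powers of $3$, and we let $\tau(x,y)$ be the first component of $\lambda(2^x3^y)$. Conversely, given $\tau$, put $\tau(x,y)$ at all positions $2^x3^yk$ with $k$ coprime to $6$, and flag the powers of $3$.

For a concept name $B$, let $\mathit{first}(B)=\exists b.(B\sqcap\neg\exists o^-.\top)$. Define

$$\begin{aligned}
\psi={}&\beta\ \sqcap\ \forall u.\mathit{first}(\mathit{Flag})\ \sqcap\ \forall(u^2\cup u^4)\cdot(u^3)^*.\neg\mathit{first}(\mathit{Flag})\\
&\sqcap\ \forall u\cdot u^*.\exists u^*.\mathit{first}(\mathit{Rec}).
\end{aligned}$$

Let $\mathcal S$ and $\mathcal S'$ have the target $s(a)$ and the constraints $s\gets\exists t.\psi$ and $s\gets\neg\exists t.\psi$, respectively. Neither depends on the tiles.

If $\lambda$ as above exists, then the core $\mathcal M_{\lambda,\lambda}$ validates $\mathcal S$. Conversely, if a core validates $\mathcal S$, then Lemma 11(2) gives compatible maps $\lambda=\mu$. The last three conjuncts of $\psi$ give the three conditions on $\lambda$, since $u$ is functional on $X$-nodes. This proves the first claim, and the second is its complement. The third follows because the core $\mathcal M$ has no bare $t$-successor of $a$ and so never validates $\mathcal S$. ∎

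## 7 Discussion: towards Larger Fragments

*Normalised TBoxes.* The proof of Theorem 3 uses nodes that carry the same concept names but are required to have different successors. Nested existential restrictions, which OWL EL permits, make this possible. Naming every restriction would change the signature and with it the cores, so normalisation is not harmless here. We leave open whether validation over all cores is decidable for TBoxes in normal form.

*Further constructors.* Lemmas 4 and 5 depend on (R1): a path can leave a subtree only through a named node. Inverse roles on the right-hand side destroy this property, and self restrictions allow a node to be its own witness. Extending Theorem 1 to these constructors would need a new structural argument.

## 8 Conclusion and Outlook

Existential restrictions, nominals and regular role chains can be compiled away together, once and for all data graphs, if stratified SHACL is evaluated over strong cores and the target is stratified Datalog. The same program reports the data graphs on which this semantics is undefined. Stratified shapes are too weak a target already for finite cores, and admitting all cores makes validation undecidable.

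Our construction is not yet practical. The next steps are to determine the combined complexity and to replace the list of Lemma 6 by a direct construction. For TBoxes without chains, the proof of Proposition 1(4) already describes the core explicitly.
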